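\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{graphicx}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\hm}{\widehat{\mu}_n}
\newcommand{\hs}{\widehat{\sigma}_n}

\title{\bf Necessary and sufficient conditions for the strong consistency of closed-form estimators in an exponential family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly when the closed-form shape estimator of Vila, Nakano and Saulo is strongly consistent. The criterion applies to every generator and every parameter value, with no moment or identifiability assumption. When the population denominator is finite, consistency on the whole parameter space is equivalent to one pointwise inequality, which we decide for all 24 models listed by those authors. In the same setting we characterize root-$n$ asymptotic normality and obtain a Cauchy limit at degenerate parameter values. Examples show that the sufficient condition stated in the original paper is not sufficient, and that consistency can hold although the estimating function has no mean.
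\end{abstract}

\smallskip
\noindent{\small{\bfseries Keywords.} Exponential family $\cdot$ Closed-form estimator $\cdot$ Strong consistency $\cdot$ Stein identity $\cdot$ Random walk.}\\
{\small{\bfseries Mathematics Subject Classification (2010).} MSC 62F12 $\cdot$ MSC 60F15 $\cdot$ MSC 60G50.}

\section{Introduction}

Likelihood equations for a shape parameter usually have to be solved numerically. One way around this is to enlarge the model by a power transformation and use the score of the added parameter in place of the intractable equation. The result is an explicit estimator. It does not maximize a likelihood, however, so its consistency needs a separate proof.

We settle this question for the family of \cite{VNS24a}, whose densities are
\begin{align}\label{pdf}
f(x)=\frac{(\mu\sigma)^\mu}{\Gamma(\mu)}\,|T'(x)|\,T(x)^{\mu-1}\exp\{-\mu\sigma T(x)\},
\quad x>0,\quad \mu,\sigma>0.
\end{align}
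The known \emph{generator} $T$ is a strictly monotone, twice differentiable map of $(0,\infty)$ onto itself. Surjectivity is what makes \eqref{pdf} integrate to one. Given independent observations $Y_1,Y_2,\ldots$ from \eqref{pdf}, the estimators are $\hs=n/\sum_{i=1}^nT(Y_i)$ and
\begin{align}\label{est}
\hm=\frac{\sum_{i=1}^n G(Y_i)}{\sum_{i=1}^n\big[\hs-1/T(Y_i)\big]\,T'(Y_i)\,Y_i\log Y_i},
\quad
G(x)=1+\left[1+\frac{xT''(x)}{T'(x)}-\frac{xT'(x)}{T(x)}\right]\log x.
\end{align}
We put $G=0$ on the set $\{T'=0\}$, which has probability zero, and $\hm=\infty$ if the denominator vanishes. The strong law gives $\hs\to\sigma$ almost surely (a.s.), so only $\hm$ is at issue.

Table \ref{tab} shows what our results give for the 24 models in Table 1 of \cite{VNS24a}. As in \eqref{est}, both $\mu$ and $\sigma$ are treated as free parameters.

\begin{table}[ht]
\caption{Exact conditions for $\hm$ to be strongly consistent at every $(\mu,\sigma)$. The function $c^*$ is defined in \eqref{cstar}, and numerically $c^*(0)\approx8.51$.}
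\label{tab}
\vspace{0.15cm}
\centering
\renewcommand{\arraystretch}{1.25}
\resizebox{\linewidth}{!}{
\begin{tabular}{lll}
\hline
Models & $T(x)$ & Condition\\
\hline
Gamma, Nakagami, Weibull and nine others & $x^s$, $s\neq0$ & always\\
Burr XII, Dagum, two exponentiated models & $\log^\delta(1+x^s)$, $s\ne0$ & always\\
Log-generalized gamma and inverse gamma & $[\exp(x^{\pm1})-1]^\delta$ & always\\
Extended log-generalized gamma & $x^\delta[\exp(x)-1]^\delta$ & always\\
Modified log-generalized gamma & $\exp[\delta(x-1/x)]$ & always\\
Gompertz & $\exp(\delta x)-1$ & $\delta\leqslant c^*(0)$\\
Modified Weibull extension & $\exp[(x/\alpha)^\beta]-1$ & $\alpha^{-\beta}\leqslant c^*(0)$\\
Traditional Weibull & $x^b[\exp(cx^d)-1]$ & $c\leqslant c^*(b/d)$\\
Flexible Weibull & $\exp(bx-c/x)$ & $|\log(c/b)|\leqslant2\sqrt2+2\log(1+\sqrt2)$\\
\hline
\end{tabular}}
\end{table}

Earlier work gives sufficient conditions. \cite{YC17} treated the gamma distribution. \citet[Proposition 4.1]{VNS24a} proved strong consistency for power generators, and \cite{VNS24b} extended this to a weighted family. For general $T$, Theorem 4.3 of \cite{VNS24a} (we use the numbering of the revised version) asserts strong consistency when $g_1=G\circ T^{-1}$ satisfies two growth conditions. Both are implied by
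\begin{align}\label{old}
\frac{z^2}{g_1(z)}\to0\quad\text{and}\quad\frac{z^2g_1''(z)}{g_1(z)}\to0\quad\text{as } z\to0,
\end{align}
which is the form checked in their examples. Two general frameworks also contain \eqref{est}. It is a Stein moment estimator in the sense of \citet[Example 3.7]{EFGPS}, whose Theorem 3.2 gives strong consistency under integrability, a boundary condition and identifiability. \citet[Theorem 2.1 and Section 3.1]{RRRL} study it as a $Z$-estimator, assuming a nonsingular sensitivity matrix and a central limit theorem for the estimating function. We know of no earlier necessary condition.

Our main result, Theorem \ref{main}, is a necessary and sufficient condition that assumes nothing beyond the definition of a generator. It has four cases. The regular case is essentially covered by \cite{EFGPS}, once we show that their boundary condition is automatic. The other three concern a vanishing population denominator or infinite means, and lie outside both frameworks. We treat them with random walk arguments, based on the theorems of \cite{CF51} and \cite{E73}. It also follows that \eqref{old} does not imply consistency, even for the Gompertz distribution. Theorem \ref{main} therefore corrects the earlier theorem as well as extending it.

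Section \ref{sec:rep} rewrites the estimator in terms of gamma variables and derives moment identities. Section \ref{sec:large} contains the consistency criteria and the limit laws. Section \ref{sec:ex} proves Table \ref{tab} and gives three examples. A lemma on ratios of sums is proved in the Appendix.

\section{A gamma representation of the estimator}\label{sec:rep}

\subsection{Stochastic representation}

By a change of variables \citep[Proposition 2.1]{VNS24a}, the variables $Z_i=T(Y_i)$ are independent copies of a gamma variable $Z$ with shape $\mu$ and rate $\mu\sigma$. The density of $Z$ is $p(z)/z$, where
\[
p(z)=\frac{(\mu\sigma z)^\mu e^{-\mu\sigma z}}{\Gamma(\mu)},\qquad zp'(z)=-\mu(\sigma z-1)p(z).
\]
Define
\[
\kappa(x)=\frac{T'(x)}{T(x)}\,x\log x,\qquad k=\kappa\circ T^{-1},\qquad g_1=G\circ T^{-1},\qquad g_2(z)=(\sigma z-1)k(z).
\]
The functions $g_1$ and $g_2$ are those of \citet[Lemma 4.2]{VNS24a}. Formula \eqref{est} becomes
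\begin{align}\label{ratio}
\hm=\frac{S_n}{B_n},\qquad S_n=\sum_{i=1}^ng_1(Z_i),\qquad B_n=\sum_{i=1}^n(\hs Z_i-1)k(Z_i).
\end{align}
Differentiation gives $\kappa'=GT'/T$ wherever $T'\neq0$. Hence $zk'(z)=g_1(z)$ at the corresponding points $z=T(x)$.

We write $z_0=T(1)$, $x^\pm=\max\{\pm x,0\}$, and $\E[X;F]$ for the integral of $X$ over an event $F$. The letter $C$ denotes positive constants that may depend on $T,\mu,\sigma$. The next lemma allows $T'$ to vanish and $T''$ to be discontinuous.

\begin{lemma}\label{basic}
Every generator has the following properties.
\begin{enumerate}
\item[(a)] The function $k$ is continuous, and $(z-z_0)k(z)\geqslant0$ with strict inequality almost everywhere (a.e.). In particular, $k$ is not constant. Moreover, $g_2$ is bounded below, $\P(g_2(Z)>0)>0$, and
\begin{align}\label{dom}
(1+z)|k(z)|\leqslant C[1+g_2^+(z)],\quad z>0.
\end{align}
\item[(b)] $\liminf_{z\to0}p(z)|k(z)|=\liminf_{z\to\infty}p(z)|k(z)|=0$.
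\item[(c)] If $g_1$ is locally integrable on $(0,\infty)$, then $k$ is locally absolutely continuous and $zk'(z)=g_1(z)$ a.e.
\item[(d)] If $G\geqslant0$, then $g_1$ is locally integrable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Whether $T$ increases or decreases, $T'(x)\log x$ is zero or has the sign of $T(x)-T(1)$. Also $\kappa(Y_1)\neq0$ a.s. This proves the statements about $k$. It follows that $g_2(z)=|\sigma z-1||k(z)|$ outside the interval with endpoints $z_0$ and $1/\sigma$. On a compact neighborhood of that interval $k$ is bounded, and off this neighborhood $(1+z)/|\sigma z-1|$ is bounded. The remaining statements follow.

(b) We have $p(T(x))|\kappa(x)|=x|\log x|f(x)$. If this were bounded away from zero near $0$ or near $\infty$, then $f$ would not be integrable there.

(c) If $T'(x)=0$ and $\kappa'(x)\ne0$, then $x$ is an isolated zero of $\kappa$. There are at most countably many such points, so
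\begin{align}\label{countable}
\kappa'=GT'/T\quad\text{outside a countable set.}
\end{align}
Since $T$ is monotone and continuously differentiable, the substitution $z=T(x)$ shows that $\kappa'$ is locally integrable if and only if $g_1$ is. An everywhere differentiable function with integrable derivative is the integral of that derivative \citep[Theorem 7.21]{R87}. Applying this to $\kappa$ and substituting again gives $k(b)-k(a)=\int_a^bg_1(z)z^{-1}{\rm d}z$.

(d) By \eqref{countable}, either $\kappa'\geqslant0$ outside a countable set or $\kappa'\leqslant0$ outside a countable set. Derivatives have the intermediate value property, so the inequality holds everywhere. Thus $\kappa$ is monotone and $\kappa'$ is locally integrable. By the proof of (c), so is $g_1$.
\end{proof}

\subsection{Moments}

Since $g_2$ is bounded below, the population denominator
\[
\Delta=\Delta(\mu,\sigma)=\E[g_2(Z)]\in(-\infty,\infty]
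\]
is always defined. Identity \eqref{stein-id} below is the gamma Stein identity \citep{DZ91}. The point of the proposition is that no boundary condition has to be imposed.

\begin{proposition}\label{stein}
Suppose that $\E|g_1(Z)|<\infty$ or that $G\geqslant0$. Then
\begin{align}\label{stein-id}
\E[g_1(Z)]=\mu\Delta .
\end{align}
In the first case $\Delta<\infty$, and in the second case $\Delta>0$.
\end{proposition}

\begin{proof}
By Lemma \ref{basic}(c) and (d), $pk$ is locally absolutely continuous, with $(pk)'=(g_1-\mu g_2)p/z$ a.e. Therefore
\[
\E[g_1(Z);a<Z<b]-\mu\E[g_2(Z);a<Z<b]=p(b)k(b)-p(a)k(a).
\]
By Lemma \ref{basic}(b), we may let $a\to0$ and $b\to\infty$ along sequences for which the right side tends to zero. Dominated or monotone convergence gives \eqref{stein-id}. If $G\geqslant0$, then $\E[g_1(Z)]>0$ because $k$ is not constant.
\end{proof}

When $\Delta<\infty$, both $k(Z)$ and $Zk(Z)$ are integrable by \eqref{dom}. We then set
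\[
\gamma=\sigma\E[Zk(Z)],\qquad h=k-\gamma,\qquad g_3(z)=(\sigma z-1)h(z),\qquad w=g_1-\mu g_3 .
\]
Thus $\E[Zh(Z)]=0$ and $\E[g_3(Z)]=\Delta=\gamma-\E[k(Z)]$.

\begin{lemma}\label{indep}
If $\E|g_1(Z)|<\infty$, then no nontrivial linear combination of $g_1(Z)$ and $g_3(Z)$ vanishes a.s.
\end{lemma}

\begin{proof}
Since $k$ is continuous and not constant, $g_3$ is not a.e. zero. Suppose that $g_1=\theta g_3$ a.e. Then the locally absolutely continuous function $h(z)z^\theta e^{-\theta\sigma z}$ has derivative zero a.e., so it is constant. The constant is zero because $\E[Zh(Z)]=0$. This makes $k$ constant, a contradiction.
\end{proof}

\begin{proposition}\label{second}
Let $\E|g_1(Z)|<\infty$. Then $\E[g_1^2(Z)]<\infty$ if and only if $\E[w^2(Z)]<\infty$. In that case $\E[g_3^2(Z)]<\infty$, $\E[w(Z)]=\E[Zw(Z)]=0$, and
\begin{align}\label{var}
\E[w^2(Z)]=\E[g_1^2(Z)]+\mu\sigma\E[Zh^2(Z)].
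\end{align}
\end{proposition}

\begin{proof}
As $g_3$ is continuous, either moment condition makes both $g_1^2$ and $w^2$ locally integrable. Put $Q(z)=\mu(\sigma z-1)h^2(z)p(z)$. Then $zQ'=(g_1^2+\mu\sigma zh^2-w^2)p$ a.e., so
\begin{align}\label{Q}
\E[g_1^2(Z)+\mu\sigma Zh^2(Z)-w^2(Z);a<Z<b]=Q(b)-Q(a).
\end{align}

Suppose that $\E[g_1^2(Z)]<\infty$. Outside a compact subset of $(0,\infty)$ we have $\mu\sigma z\leqslant\mu^2(\sigma z-1)^2/4$. Hence, for all $z$,
\[
\mu\sigma zh^2\leqslant\tfrac14\mu^2g_3^2+C\leqslant\tfrac12(g_1^2+w^2)+C.
\]
For $a<1/\sigma<b$ the right side of \eqref{Q} is nonnegative. It follows that $\E[w^2(Z);a<Z<b]\leqslant3\E[g_1^2(Z)]+2C$, and so $\E[w^2(Z)]<\infty$.

Conversely, suppose that $\E[w^2(Z)]<\infty$. The derivative $(ph)'=wp/z$ is integrable, so $ph$ has limits at $0$ and $\infty$. Both are zero by Lemma \ref{basic}(b). Thus
\[
p(z)h(z)=\E[w(Z);Z<z]=-\E[w(Z);Z>z],
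\]
and in particular $\E[w(Z)]=0$. We have $\P(Z<z)=O(p(z))$ as $z\to0$ and $\P(Z>z)=O(p(z)/z)$ as $z\to\infty$. The Cauchy--Schwarz inequality therefore gives $(1+z)h^2(z)p(z)\to0$ at both ends. Passing to the limit in \eqref{Q} proves \eqref{var}, so $g_1(Z)$ and $g_3(Z)$ are square integrable. Finally, $zp(z)h(z)\to0$ at both ends, and integration by parts gives
\[
\E[Zw(Z)]=\int_0^\infty z\,(ph)'(z)\,{\rm d}z=-\E[Zh(Z)]=0.\qedhere
\]
\end{proof}

\section{Large sample properties}\label{sec:large}

\subsection{Strong consistency at a given parameter value}

For $t>0$ define
\[
A(t)=\E[\min\{g_2^+(Z),t\}],\qquad \Phi(t)=\frac{t}{A(t)},\qquad\Phi(0)=0.
\]
By Lemma \ref{basic}(a), $A(t)>0$. Both $A$ and $\Phi$ are nondecreasing. Considering $t\leqslant M$ and $t>M$ separately, we obtain
\begin{align}\label{Phi}
\Phi(t)\leqslant\frac{M+t}{A(M)},\quad t\geqslant0,\ M>0.
\end{align}
For $\theta\in\mathbb R$ and $\varepsilon>0$, let
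\[
W_\theta=g_1(Z)-\theta g_2(Z),\qquad
J_\theta(\varepsilon)=\E\big[\Phi(|W_\theta|);\,|W_\theta|>\varepsilon g_2^+(Z)\big].
\]
The variable $W_\mu$ is the score of the auxiliary power parameter, that is, the estimating function behind \eqref{est}.

\begin{theorem}\label{main}
Let $T$ be any generator and let $\mu,\sigma>0$. Then $\hm\to\mu$ a.s. if and only if
\begin{align}\label{criterion}
\Delta\neq0\quad\text{and}\quad J_\mu(\varepsilon)<\infty\ \text{ for every }\varepsilon>0.
\end{align}
If \eqref{criterion} fails, then $\P(\hm\to\mu)=0$. More precisely, exactly one of the following cases occurs.
\begin{enumerate}
\item[(i)] $\E|g_1(Z)|<\infty$ and $\Delta\ne0$. Then $\hm\to\mu$ a.s.
\item[(ii)] $\E|g_1(Z)|<\infty$ and $\Delta=0$. Then $\P(\hm\to\mu)=0$.
\item[(iii)] $\E|g_1(Z)|=\infty$ and $\Delta<\infty$. Then $\limsup_n|\hm|=\infty$ a.s.
\item[(iv)] $\Delta=\infty$. Then, for each $\theta\in\mathbb R$, the probability $\P(\hm\to\theta)$ equals one if $J_\theta(\varepsilon)<\infty$ for every $\varepsilon>0$, and equals zero otherwise.
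\end{enumerate}
\end{theorem}

\begin{proof}
The cases are exhaustive, and they are disjoint by Proposition \ref{stein}. Write
\begin{align}\label{Bn}
B_n=\sum_{i=1}^ng_2(Z_i)+(\hs-\sigma)\sum_{i=1}^nZ_ik(Z_i).
\end{align}
If $\Delta<\infty$, then \eqref{dom} and the strong law give $B_n/n\to\Delta$ a.s.

\smallskip
\emph{Case (i).} By Proposition \ref{stein}, $\Delta$ is finite and $S_n/n\to\mu\Delta$ a.s. The claim follows from \eqref{ratio}.

\smallskip
\emph{Case (ii).} The idea is to wait until $S_n$ is nearly zero. At such a time, the next observation alone determines the estimate.

By Proposition \ref{stein}, $S_n$ is a random walk with integrable steps of mean zero. Every such walk satisfies $\liminf_n|S_n|=0$ a.s. \citep{CF51}. Hence the stopping times
\[
\tau_0=0,\qquad\tau_j=\min\{n>\tau_{j-1}:|S_n|\leqslant1/j\}
\]
are a.s. finite. Each $Z_{\tau_j+1}$ is independent of the history up to time $\tau_j$, and is determined by the history up to time $\tau_{j+1}$. The variables $Z_{\tau_j+1}$, $j\geqslant1$, are therefore independent copies of $Z$.

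By Lemma \ref{indep}, there are $\eta>0$ and a Borel set $F$ inside a compact subset of $(0,\infty)$ such that $\P(Z\in F)>0$ and $|w|\geqslant\eta$ on $F$. Almost surely, the set
\[
\mathcal N=\{\tau_j:j\geqslant1,\ Z_{\tau_j+1}\in F\}
\]
is infinite. Let $\overline Z_n$ and $\overline k_n$ be the means of the first $n$ values of $Z_i$ and $k(Z_i)$. Almost surely, $\overline Z_n\to1/\sigma$ and $\overline k_n\to\E[k(Z)]=\gamma$, where the last equality uses $\Delta=0$.

Fix an outcome with all these properties, and suppose that $\hm\to\mu$. Along $\mathcal N$ we have $S_n\to0$, and hence $B_n=S_n/\hm\to0$. Since $\overline Z_nB_n=\sum_{i=1}^n(Z_i-\overline Z_n)(k(Z_i)-\overline k_n)$, the usual updating formula for a sample covariance gives
\[
\overline Z_{n+1}B_{n+1}=\overline Z_nB_n+\frac n{n+1}(Z_{n+1}-\overline Z_n)\big(k(Z_{n+1})-\overline k_n\big).
\]
Both $z$ and $k(z)$ are bounded on $F$. Consequently, along $\mathcal N$,
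\[
B_{n+1}=g_3(Z_{n+1})+o(1)=O(1),\qquad S_{n+1}=g_1(Z_{n+1})+o(1).
\]
It follows that $w(Z_{n+1})=(\widehat\mu_{n+1}-\mu)B_{n+1}+o(1)\to0$ along $\mathcal N$. This contradicts $|w|\geqslant\eta$ on $F$.

\smallskip
\emph{Case (iii).} By the second Borel--Cantelli lemma, $\limsup_n|g_1(Z_n)|/n=\infty$ a.s. Hence $\limsup_n|S_n|/n=\infty$ a.s., while $B_n/n$ stays bounded.

\smallskip
\emph{Case (iv).} Let $\Sigma_n=\sum_{i=1}^ng_2^+(Z_i)$, so that $\Sigma_n/n\to\infty$ a.s. Since $g_2$ is bounded below, $\sum_{i=1}^ng_2(Z_i)=\Sigma_n+O(n)$. By \eqref{dom}, the last term of \eqref{Bn} is $o(\Sigma_n)$ a.s. Therefore $B_n/\Sigma_n\to1$ and
\[
\hm-\theta=(1+o(1))\,\frac{\sum_{i=1}^n[g_1(Z_i)-\theta g_2(Z_i)]}{\Sigma_n}+o(1)\quad\text{a.s.}
\]
Now apply Lemma \ref{ratio-lemma} of the Appendix to $(V,D)=(W_\theta,g_2^+(Z))$.

\smallskip
It remains to compare \eqref{criterion} with cases (i)--(iii). If $\Delta<\infty$, then
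\[
\frac{t}{\E[g_2^+(Z)]}\leqslant\Phi(t)\leqslant\frac{1+t}{A(1)},
\]
and $g_2(Z)$ is integrable. So, for each $\varepsilon>0$, $J_\mu(\varepsilon)$ is finite if and only if $\E|W_\mu|<\infty$, which holds if and only if $\E|g_1(Z)|<\infty$. For finite $\Delta$, condition \eqref{criterion} is thus the same as case (i).
\end{proof}

\subsection{Strong consistency on the whole parameter space}

Criterion \eqref{criterion} involves the unknown parameter. When $\Delta$ is finite, asking for consistency at all parameter values reduces it to an inequality that can be read from the generator.

\begin{theorem}\label{global}
Suppose that $\Delta(\mu,\sigma)<\infty$ for all $\mu,\sigma>0$. Then $\hm$ is strongly consistent at every $(\mu,\sigma)$ if and only if
\[
G(x)\geqslant0\quad\text{for all }x>0.
\]
Whatever the sign of $G$, the zeros of $\sigma\mapsto\Delta(\mu,\sigma)$ are isolated for each $\mu$.
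\end{theorem}

\begin{proof}
If $G\geqslant0$, Proposition \ref{stein} gives $0<\E|g_1(Z)|=\mu\Delta<\infty$, and Theorem \ref{main}(i) applies.

By \eqref{dom} and the hypothesis, $\int_0^\infty|k(z)|z^{a-1}e^{-bz}{\rm d}z<\infty$ for all $a,b>0$. Hence $\Delta$ is jointly continuous, and real analytic in $\sigma$. Lemma \ref{basic}(a) gives $\Delta(\mu,1/z_0)>0$. This proves the statement about zeros.

Now assume consistency at every $(\mu,\sigma)$. By Theorem \ref{main}, $\Delta$ has no zero, so by continuity it is positive everywhere. It is therefore enough to prove that
\begin{align}\label{limit}
\lim_{\mu\to\infty}\mu\,\Delta\big(\mu,1/T(x)\big)=G(x)\quad\text{whenever }T'(x)\ne0.
\end{align}
Put $\sigma=1/T(x)$ and $V=\sigma Z$, which has mean $1$ and variance $1/\mu$. Since $k$ is differentiable at $1/\sigma$,
\[
k(v/\sigma)=k(1/\sigma)+G(x)(v-1)+R(v),\qquad R(v)=o(|v-1|)\ \text{ as }v\to1.
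\]
Hence $\mu\Delta=G(x)+\mu\E[(V-1)R(V)]$. Given $\varepsilon>0$, choose $\eta\in(0,1)$ with $|R(v)|\leqslant\varepsilon|v-1|$ for $|v-1|\leqslant\eta$. This range contributes at most $\varepsilon$ in absolute value to the last term.

The density of $V$ is
\[
\frac{\mu^\mu e^{-\mu}}{\Gamma(\mu)}\,(ve^{1-v})^{\mu-1}e^{1-v}.
\]
Its first factor is $O(\sqrt\mu)$ by Stirling's formula, and $ve^{1-v}\leqslant\vartheta$ for some $\vartheta<1$ when $|v-1|>\eta$. So the remaining range contributes at most
\[
O(\mu^{3/2}\vartheta^{\mu-1})\int_0^\infty|(v-1)R(v)|e^{-v}{\rm d}v .
\]
The integral is finite, so this tends to zero and \eqref{limit} follows.
\end{proof}

\begin{remark}
\citet[Lemma 4.2]{VNS24a} also expand around the mean $1/\sigma$, but they let $\sigma\to\infty$. The law of $\sigma Z$ does not depend on $\sigma$, so that limit gives no concentration relative to the mean. Formula \eqref{limit} uses their idea with $\mu\to\infty$ instead.
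\end{remark}

For calculations it is convenient to write, wherever $T'\ne0$,
\begin{align}\label{elasticity}
G(x)=1+\omega(x)\log x,\qquad\omega(x)=\frac{x\rho'(x)}{\rho(x)},\qquad\rho(x)=\frac{xT'(x)}{T(x)}.
\end{align}
A change in the unit of measurement replaces $Y_i$ by $Y_i/a$ and $T$ by $T_a(x)=T(ax)$. It leaves $(\mu,\sigma)$ unchanged, but in general it changes $\hm$.

\begin{corollary}\label{units}
Suppose that $\Delta<\infty$ for every generator $T_a$, $a>0$, and every $(\mu,\sigma)$. Then the estimator is strongly consistent for all $a,\mu,\sigma>0$ if and only if $T(x)=Cx^s$ for some $C>0$ and $s\neq0$.
\end{corollary}

\begin{proof}
Let $G_a$ be the function $G$ associated with $T_a$. Where $\rho(y)\ne0$, we have $G_a(y/a)=1+\omega(y)\log(y/a)$. This is nonnegative for every $a>0$ if and only if $\omega(y)=0$. By Theorem \ref{global}, consistency for all $a,\mu,\sigma$ is thus equivalent to $\rho\rho'\equiv0$. This says that $\rho$ is constant, that is, $T(x)=Cx^s$.
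\end{proof}

\subsection{Limit distributions}

\begin{theorem}\label{clt}
Let $T$ be any generator and let $\mu,\sigma>0$.
\begin{enumerate}
\item[(a)] If $\E[g_1^2(Z)]<\infty$ and $\Delta\ne0$, then
\[
\sqrt n\begin{pmatrix}\hm-\mu\\ \hs-\sigma\end{pmatrix}
\stackrel{d}{\longrightarrow}
N_2\left(\begin{pmatrix}0\\0\end{pmatrix},\begin{pmatrix}v&0\\0&\sigma^2/\mu\end{pmatrix}\right),
\qquad
v=\frac{\E[g_1^2(Z)]+\mu\sigma\E[Zh^2(Z)]}{\Delta^2}.
\]
\item[(b)] If $\E[g_1^2(Z)]<\infty$ and $\Delta=0$, then $\hm$ converges in distribution to a nondegenerate Cauchy law.
\item[(c)] If $\Delta<\infty$, then $\sqrt n(\hm-\mu)=O_\P(1)$ if and only if the hypotheses of (a) hold.
\end{enumerate}
\end{theorem}

\begin{proof}
In all three parts $\Delta<\infty$. Since $\sum_{i=1}^n(\hs Z_i-1)=0$, we may replace $k$ by $h$ in the definition of $B_n$. Using $\E[Zh(Z)]=0$ and $\hs-\sigma=O_\P(n^{-1/2})$, we get
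\begin{align}\label{lin}
B_n=\sum_{i=1}^ng_3(Z_i)+(\hs-\sigma)\sum_{i=1}^nZ_ih(Z_i)=\sum_{i=1}^ng_3(Z_i)+o_\P(\sqrt n).
\end{align}

(a) By \eqref{lin} and Proposition \ref{second},
\[
\sqrt n(\hm-\mu)=\frac1{\Delta\sqrt n}\sum_{i=1}^nw(Z_i)+o_\P(1),\qquad
\sqrt n(\hs-\sigma)=-\frac\sigma{\sqrt n}\sum_{i=1}^n(\sigma Z_i-1)+o_\P(1).
\]
The central limit theorem applies, and Proposition \ref{second} gives the covariance matrix.

(b) The variables $g_1(Z)$ and $g_3(Z)$ are centered and square integrable. By \eqref{lin}, $(S_n,B_n)/\sqrt n$ converges to a centered Gaussian vector, which is nonsingular by Lemma \ref{indep}. The ratio of the coordinates of such a vector has a nondegenerate Cauchy law.

(c) Sufficiency is part (a). Suppose that $\sqrt n(\hm-\mu)=O_\P(1)$. Then $S_n-\mu B_n=O_\P(\sqrt n)$, so by \eqref{lin} the sequence $n^{-1/2}\sum_{i=1}^nw(Z_i)$ is tight. Its characteristic functions are therefore equicontinuous. If $\varphi$ is the characteristic function of $w(Z)$, there is thus a $t>0$ with $|\varphi(t/\sqrt n)|^{2n}\geqslant1/2$ for all $n$. Hence
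\[
n\,\E\left[1-\cos\frac{t\,(w(Z_1)-w(Z_2))}{\sqrt n}\right]=n\big(1-|\varphi(t/\sqrt n)|^2\big)\leqslant\log2 .
\]
By Fatou's lemma $w(Z_1)-w(Z_2)$ is square integrable, and by independence so is $w(Z)$. Then $g_1(Z)=w(Z)+\mu g_3(Z)$ is integrable, and Proposition \ref{second} gives $\E[g_1^2(Z)]<\infty$. Part (b) excludes $\Delta=0$.
\end{proof}

\begin{remark}
Part (a) is the usual limit theorem for a moment estimator, here with a single moment condition and an explicit diagonal covariance. For $T(x)=x$ it gives the variance $\mu^2[1+\mu\psi^{(1)}(\mu+1)]$ of \cite{YC17}, where $\psi^{(1)}$ is the trigamma function. Limits like that in (b) are familiar for unidentified instrumental variable estimators \citep{P89}.
\end{remark}

\section{Application to specific generators}\label{sec:ex}

For $y>0$ and $\lambda\geqslant0$, define
\begin{align}\label{cstar}
r(y)=\frac y{1-e^{-y}},\qquad
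q_\lambda(y)=\frac{r(y)}{\lambda+r(y)}\left(1-\frac y{e^y-1}\right),\qquad
c^*(\lambda)=\inf_{y>0}\,y\exp\left\{\frac1{q_\lambda(y)}\right\}.
\end{align}
The identity $y/(e^y-1)=(y/2)\coth(y/2)-y/2$ shows that $0<q_\lambda(y)<\min\{1,y/2\}$. Hence $c^*(\lambda)\geqslant\inf_{y>0}ye^{2/y}=2e$.

\begin{proposition}\label{table-proof}
For each generator in Table \ref{tab}, $\E[g_1^2(Z)]<\infty$ at every $(\mu,\sigma)$. The condition in the last column is necessary and sufficient for strong consistency at every $(\mu,\sigma)$.
\end{proposition}

\begin{proof}
By \eqref{elasticity}, replacing $T(x)$ by $T(x^s)^\delta$, with $s\ne0$ and $\delta>0$, replaces $\omega(x)$ by $s\,\omega(x^s)$ and $G(x)$ by $G(x^s)$. Up to this operation, the table contains four types of generator.

\emph{Type 1: $T(x)=x$.} Here $\omega=0$ and $G=1$.

\emph{Type 2: $T(x)=\log(1+x)$.} Here
\[
\rho(x)=\frac{x}{(1+x)\log(1+x)}\in\left(\frac1{1+x},1\right),\qquad\omega(x)=\frac1{1+x}-\rho(x)\in(-\rho(x),0).
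\]
So $G(x)\geqslant1$ for $x\leqslant1$, and $G(x)>1-\rho(x)\log x>0$ for $x>1$.

\emph{Type 3: $T(x)=x^b[\exp(cx^d)-1]$, with $b\geqslant0$ and $c,d>0$.} Put $y=cx^d$. Then
\[
\rho(x)=b+d\,r(y),\qquad\omega(x)=d\,q_{b/d}(y),\qquad G(x)=1+q_{b/d}(y)\log(y/c).
\]
Thus $G\geqslant0$ if and only if $c\leqslant c^*(b/d)$. This always holds when $c=1$.

\emph{Type 4: $T(x)=\exp(bx-c/x)$, with $b,c>0$.} Put $u_0=\frac12\log(c/b)$ and $u=\log x-u_0$. Then
\[
\rho(x)=2\sqrt{bc}\,\cosh u,\qquad\omega(x)=\tanh u,\qquad G(x)=1+(u+u_0)\tanh u.
\]
Thus $G\geqslant0$ if and only if $|u_0|\leqslant\min_{u>0}(u+\coth u)=\sqrt2+\log(1+\sqrt2)$. This always holds when $b=c$.

In every case $\omega$ is bounded. For generators derived from types 1, 3 and 4, $|\rho|$ is bounded away from zero, so $|\log T^{-1}(z)|\leqslant C|\log(z/z_0)|$. For $T(x)=\log^\delta(1+x^s)$ we have $|\log T^{-1}(z)|\leqslant C(z^{1/\delta}+|\log z|)$. By \eqref{elasticity}, $g_1(Z)$ has moments of all orders. Proposition \ref{stein} gives $\Delta<\infty$, and Theorem \ref{global} completes the proof.
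\end{proof}

For each of these generators, $\hm$ is therefore strongly consistent and asymptotically normal wherever $\Delta\neq0$. Zeros of $\Delta$ exist exactly when the condition in Table \ref{tab} fails. For fixed $\mu$ they are isolated in $\sigma$, and at each of them $\hm$ has a Cauchy limit. In particular, the conclusions of Examples 4.1--4.3 of \cite{VNS24a} are correct. Their Theorem 4.3, however, fails for one of their own models.

\begin{example}[Gompertz distribution]
Let $T(x)=\exp(\delta x)-1$, fix any $\mu,\sigma>0$, and put $L=\log(1+Z)$. The Gompertz distribution is the case $\mu=1$. By the formula for type 3 and Proposition \ref{stein},
\[
\mu\Delta=1+\E[q_0(L)\log L]-\E[q_0(L)]\log\delta .
\]
The law of $L$ does not depend on $\delta$. So $\Delta$ vanishes for exactly one value of $\delta$, namely
\[
\delta_0=\exp\left\{\frac{1+\E[q_0(L)\log L]}{\E[q_0(L)]}\right\}.
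\]
For $\delta=\delta_0$, Theorem \ref{clt}(b) shows that $\hm$ is not even weakly consistent. Rescaling the data rescales $\delta$, so every Gompertz population has exactly one unit of measurement in which the estimator is inconsistent.

On the other hand, for every $\delta$,
\[
g_1(z)=1+\left[1-\frac{\log(1+z)}z\right]\log\frac{\log(1+z)}\delta=1+za_1(z)\log z+za_2(z),
\]
with $a_1,a_2$ analytic near zero. Hence $g_1(z)\to1$ and $g_1''(z)=O(1/z)$ as $z\to0$, so \eqref{old} holds.
\end{example}

In the last two examples we prescribe $k$ instead of $T$. Let $k$ be smooth, equal to $\log z$ near $z=1$, negative on $(0,1)$ and positive on $(1,\infty)$. Suppose that $\int{\rm d}z/(z|k(z)|)$ diverges at both $0$ and $\infty$. On each side of $1$, let $u$ be the solution of $u'=u/(zk)$ that equals $\log z$ near $1$. Then $u'>0$ and $u$ maps $(0,\infty)$ onto $\mathbb R$. The inverse of $e^u$ is a smooth generator, and its associated function is $u/(zu')=k$.

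\begin{example}[Divergence at every parameter value]
Take $k(z)=\log z$ for $z\leqslant3$ and $k(z)=\log z+\sin(e^{z^2})$ for $z\geqslant4$, with a smooth positive interpolation. Then $g_1=1$ near zero, so \eqref{old} holds. Clearly $\Delta<\infty$. The substitution $t=e^{z^2}$ gives
\[
\E|g_1(Z)-1|\geqslant\int_{e^{16}}^\infty|\cos t|\,p\big(\sqrt{\log t}\big)\,{\rm d}t=\infty,
\]
because $p(\sqrt{\log t})\geqslant1/t$ for large $t$. By Theorem \ref{main}(iii), $\limsup_n|\hm|=\infty$ a.s. at every $(\mu,\sigma)$. Thus \eqref{old} does not become sufficient if $\sigma$ is required to be large.
\end{example}

\begin{example}[Consistency without moments, and a wrong limit]
For $j\geqslant2$, let $\ell_j=\exp(-4^j)$ and $I_j=[2^{-j},2^{-j}+\ell_j]$. Choose a smooth $\phi:(0,1/2]\to(0,1]$ that equals $1$ outside these intervals. On each $I_j$, let $\phi$ be first nonincreasing and then nondecreasing, with $\int_{I_j}{\rm d}z/\phi(z)\geqslant1$. Then $\min_{I_j}\phi\leqslant\ell_j$, so
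\[
1\leqslant\int_{I_j}|\phi'(z)|\,{\rm d}z\leqslant2.
\]
Take $k(z)=-\phi(z)/z$ for $z\leqslant1/2$ and $k(z)=\log z$ for $z\geqslant3/4$, with a smooth negative interpolation. This $k$ meets the requirements above. On $(0,1/2]$,
\[
g_2(z)=\frac{\phi(z)}z-\sigma\phi(z),\qquad g_1(z)-g_2(z)=\sigma\phi(z)-\phi'(z).
\]

Let $\mu\leqslant1$ and $\sigma>0$. On $(0,1/2]$ the density of $Z$ lies between $1/C$ and $C/z$. For large $j$, we have $g_2(z)\geqslant1/(2z)$ on $[2^{-j},2^{1-j}]\setminus I_j$, which is more than half of that dyadic interval. Hence $A(t)\geqslant C^{-1}\log t$ for large $t$, and $\Delta=\infty$. Inequality \eqref{Phi} with $M=1/\ell_j$ gives
\[
\E[\Phi(|W_1|);Z\in I_j]\leqslant C\,2^j\,\frac{1+\sigma\ell_j+2}{A(1/\ell_j)}=O(2^{-j}).
\]
On the event $\{Z\notin\bigcup_jI_j\}$ the variable $W_1$ is integrable, and by \eqref{Phi} so is $\Phi(|W_1|)$. Thus $J_1(\varepsilon)<\infty$ for all $\varepsilon>0$, and Theorem \ref{main}(iv) yields
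\[
\hm\to1\quad\text{a.s., for all }\mu\leqslant1\text{ and }\sigma>0.
\]
For $\mu<1$, the estimator converges to a wrong value. For $\mu=1$ it is strongly consistent, although none of $g_1(Z)$, $g_2(Z)$ and $W_1$ is integrable. For $g_1(Z)$ this follows from Proposition \ref{stein}, and for $W_1$ from $\int_{I_j}|\phi'|\geqslant1$. So both outcomes of case (iv) occur, and \eqref{criterion} cannot be replaced by integrability of the estimating function.
\end{example}

\appendix
\section{A technical result}

We use the following part of the strong law of \cite{E73}. Let $\xi,\xi_1,\xi_2,\ldots$ be independent and identically distributed with $\E[\xi^+]=\infty$, and put $m(t)=\E[\min\{\xi^+,t\}]$. Then
\begin{align}\label{erickson}
\E\left[\frac{\xi^-}{m(\xi^-)};\,\xi<0\right]<\infty
\quad\Longrightarrow\quad
\frac1n\sum_{i=1}^n\xi_i\to+\infty\ \text{ a.s.}
\end{align}
The next lemma adapts Erickson's test to a pair with arbitrary dependence. Its converse half follows his renewal function argument. The lemma can also be read as a criterion for a planar random walk to have a limiting direction, a topic studied by \cite{LW20}.

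\begin{lemma}\label{ratio-lemma}
Let $(V_i,D_i)$ be independent copies of a pair $(V,D)$ of real random variables with $D\geqslant0$ and $\E[D]=\infty$. Put $\Sigma_n=\sum_{i=1}^nD_i$, $A(t)=\E[\min\{D,t\}]$, $\Phi(t)=t/A(t)$ and $\Phi(0)=0$. The event $\{\sum_{i=1}^nV_i/\Sigma_n\to0\}$ has probability one if
\[
\E[\Phi(|V|);|V|>\varepsilon D]<\infty\quad\text{for every }\varepsilon>0,
\]
and has probability zero otherwise.
\end{lemma}

\begin{proof}
Given $\varepsilon>0$, let $X=|V|$ if $|V|>\varepsilon D$, and $X=0$ otherwise. Define $X_i$ in the same way. The expectation in the statement is $\E[\Phi(X)]$.

Suppose first that it is always finite, and fix $\varepsilon\in(0,1)$. Since $A$ and $\Phi$ are nondecreasing, $\min\{X,t\}/A(t)\leqslant\Phi(X)$ for all $t>0$. Since $A(t)\to\infty$, dominated convergence gives $\E[\min\{X,t\}]=o(A(t))$ as $t\to\infty$. Put $\xi=\varepsilon D-X$. Then
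\[
\varepsilon\min\{D,t\}\leqslant\min\{\xi^+,t\}+\min\{X,t\},
\]
so $m(t)\geqslant\varepsilon A(t)/2$ for large $t$. In particular $\E[\xi^+]=\infty$. Also $\xi^-\leqslant X$, and $t/m(t)$ is nondecreasing. The expectation in \eqref{erickson} is therefore at most a constant plus $(2/\varepsilon)\E[\Phi(X)]$, which is finite. Hence a.s. $\sum_{i=1}^nX_i\leqslant\varepsilon\Sigma_n$ for all large $n$, and then
\[
\sum_{i=1}^n|V_i|\leqslant\varepsilon\Sigma_n+\sum_{i=1}^nX_i\leqslant2\varepsilon\Sigma_n .
\]
Letting $\varepsilon\to0$ along a sequence proves the first assertion.

Now suppose that $\E[\Phi(X)]=\infty$ for some $\varepsilon>0$. For $t>0$ let $\nu_t=\min\{n:\Sigma_n\geqslant t\}$. Then $\sum_{i\leqslant\nu_t}\min\{D_i,t\}\geqslant t$, and Wald's identity gives
\[
\sum_{n\geqslant1}\P(\Sigma_{n-1}<t)=\E[\nu_t]\geqslant\Phi(t).
\]
Let $E_n=\{X_n>\Sigma_{n-1}\}$ and $s_N=\sum_{n\leqslant N}\P(E_n)$. As $X_n$ is independent of $\Sigma_{n-1}$, it follows that $\lim_Ns_N\geqslant\E[\Phi(X)]=\infty$.

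For $l<n$, the event $E_n$ is contained in $\{X_n>\Sigma_{n-1}-\Sigma_l\}$, which is independent of $E_l$ and has probability $\P(E_{n-l})$. Thus $\sum_{l,n\leqslant N}\P(E_l\cap E_n)\leqslant s_N+2s_N^2$. The inequality of \cite{KS64}, valid for any events with $s_N\to\infty$, gives
\[
\P(E_n\text{ infinitely often})\geqslant\limsup_{N\to\infty}\frac{s_N^2}{\sum_{l,n\leqslant N}\P(E_l\cap E_n)}\geqslant\frac12 .
\]
On $E_n$ we have $|V_n|>\Sigma_{n-1}$ and $|V_n|>\varepsilon D_n$, so $\Sigma_n<(1+1/\varepsilon)|V_n|$. But $\sum_{i=1}^nV_i/\Sigma_n\to0$ implies $V_n/\Sigma_n\to0$, because $\Sigma_n$ is nondecreasing. The convergence event therefore has probability at most $1/2$. It is invariant under finite permutations of the pairs, so its probability is zero by the Hewitt--Savage zero--one law.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Chung and Fuchs(1951)]{CF51}
Chung, K. L. and Fuchs, W. H. J. (1951). On the distribution of values of sums of random variables. \emph{Memoirs of the American Mathematical Society}, 6.

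\bibitem[Diaconis and Zabell(1991)]{DZ91}
Diaconis, P. and Zabell, S. (1991). Closed form summation for classical distributions: variations on a theme of de Moivre. \emph{Statistical Science}, 6, 284--302.

\bibitem[Ebner et al.(2023)]{EFGPS}
Ebner, B., Fischer, A., Gaunt, R. E., Picker, B. and Swan, Y. (2023). Stein's method of moments. arXiv:2305.19031.

\bibitem[Erickson(1973)]{E73}
Erickson, K. B. (1973). The strong law of large numbers when the mean is undefined. \emph{Transactions of the American Mathematical Society}, 185, 371--381.

\bibitem[Kochen and Stone(1964)]{KS64}
Kochen, S. and Stone, C. (1964). A note on the Borel--Cantelli lemma. \emph{Illinois Journal of Mathematics}, 8, 248--251.

\bibitem[L\'opez Hern\'andez and Wade(2020)]{LW20}
L\'opez Hern\'andez, A. and Wade, A. R. (2020). Angular asymptotics for random walks. arXiv:2003.08108.

\bibitem[Phillips(1989)]{P89}
Phillips, P. C. B. (1989). Partially identified econometric models. \emph{Econometric Theory}, 5, 181--240.

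\bibitem[Ramos et al.(2021)]{RRRL}
Ramos, P. L., Ramos, E., Rodrigues, F. A. and Louzada, F. (2021). Noniterative likelihood-derived estimation through auxiliary estimating equations. arXiv:2102.07356, revised version.

\bibitem[Rudin(1987)]{R87}
Rudin, W. (1987). \emph{Real and Complex Analysis}, 3rd ed. McGraw-Hill.

\bibitem[Vila et al.(2024a)]{VNS24a}
Vila, R., Nakano, E. and Saulo, H. (2024a). Closed-form estimators for an exponential family derived from likelihood equations. arXiv:2405.14509.

\bibitem[Vila et al.(2024b)]{VNS24b}
Vila, R., Nakano, E. and Saulo, H. (2024b). Novel closed-form point estimators for a weighted exponential family derived from likelihood equations. \emph{Stat}, 13(3). arXiv:2405.16192.

\bibitem[Ye and Chen(2017)]{YC17}
Ye, Z.-S. and Chen, N. (2017). Closed-form estimators for the gamma distribution derived from likelihood equations. \emph{The American Statistician}, 71, 177--181.

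\end{thebibliography}
\end{document}
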